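# The Ornstein–Algoet prediction scheme has wowzer-type data requirements in the worst case

Claude

*Autonomous unpublished manuscript*

The universal prediction scheme of Ornstein and Algoet reads the past of a stationary process until certain empirical conditional distributions agree to within $1/k$. We show that the worst-case length of this search is an iterated tower (wowzer) function. For binary processes the worst-case mean number of iterations is asymptotic to $k^2/2$. For Algoet's quantizers with $d_k\ge2$ atoms it is of order $k^2\log d_k$. An integral test describes the growth that is possible for a single binary process, and an example shows that the prediction can remain wrong throughout such a wait.

*Key words and phrases.* Universal prediction, stationary processes, martingale oscillations, metastability, wowzer function.

## 1. Introduction

Consider a stationary process $\{X_t\}$ in a Polish space $\mathcal X$, with infinite past $X^-=(\dots,X_{-2},X_{-1})$. Ornstein (1978), for finite $\mathcal X$, and Algoet (1992, 1995), in general, constructed estimates $\hat P_k$ that converge weakly almost surely to the conditional law of $X_0$ given $X^-$, whatever the process law $P$. We refer to the 1995 note as [A95]. To form $\hat P_k$, one searches for integers

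$$k\le K=s_0<s_1<\dots<s_K \tag{1}$$

such that the empirical conditional distributions based on $s_i$ observations, for contexts of every length from $s_0$ to $s_{i-1}$, all agree to within $1/k$. The least possible $s_K$, denoted by $N_k$, is the number of observations used. In [A95] it is finite by the ergodic and martingale convergence theorems, which provide no bound.

At positive entropy, a context takes exponentially long to recur [Ornstein and Weiss (1993)]. Morvai deduced that the $k$th estimate of Morvai, Yakowitz and Györfi (1996) needs a tower of about $k$ exponentials of data; see (7) in Morvai, Yakowitz and Algoet (1997). The same reasoning applies to (1). For that later scheme, Kac's lemma also gives a tower upper bound on binary processes. For $N_k$ we know of no earlier upper bound, and of no lower bound beyond a tower.

We show that the right scale for $N_k$ is one level higher in the Ackermann hierarchy. Put

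$$\operatorname{tow}(0)=W(0)=1,\qquad \operatorname{tow}(i+1)=2^{\operatorname{tow}(i)},\qquad W(i+1)=\operatorname{tow}(W(i)),$$

and let $w(n)=\min\{i:W(i)\ge n\}$. For binary processes we prove that

$$\sup_P E\,w(N_k)\sim k^2/2, \tag{2}$$

and that the worst-case tail of $w(N_k)/k^2$ converges to that of twice a Brownian exit time (Theorem 1B). If the $k$th quantizer of [A95] has $d_k\ge2$ atoms, the supremum is of order $k^2\log d_k$ (Theorem 1A). For nondecreasing $\gamma_k\ge0$, some ergodic binary process satisfies $w(N_k)\ge\gamma_k$ eventually almost surely if and only if $\sum\gamma_k/k^3<\infty$ (Theorem 2).

The delay also affects accuracy. There are ergodic binary processes for which a plain relative frequency is accurate after $\operatorname{tow}(6k)$ observations, while the scheme errs by nearly $1/2$ from then until time $W(\lceil ck^2\rceil)$, with high probability (Theorem 3). All these lower bounds concern the search (1). They are not claimed for every universal scheme.

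The growth comes from the requirement that the number of steps in (1) equal its first term, a largeness condition like that of Paris and Harrington (1977). Wowzer bounds are known for the strong regularity lemma of Alon, Fischer, Krivelevich and Szegedy (2000). The idea of placing small obstructions a tower apart comes from the lower bounds for that lemma by Conlon and Fox (2012) and Kalyanasundaram and Shapira (2013). Our upper bound uses local stability of ergodic averages, as in Avigad, Gerhardy and Towsner (2010), and random rounding, as in the calibration method of Kakade and Foster (2008).

Section 2 fixes notation. Section 3 shows that a long search forces a martingale to oscillate often, and Section 4 proves a converse. The theorems follow in Sections 5 and 6.

## 2. Chains of empirical estimates

Let $\mathcal G_1\subset\mathcal G_2\subset\cdots$ be finite fields of Borel sets. Write $[x]_t$ for the atom of $\mathcal G_t$ containing $x$, and $d_t$ for the number of atoms. We assume throughout that

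$$d_t\le4^{t^2}. \tag{3}$$

The fields in (8) of [A95] satisfy (3), since they have at most $(2^t+1)^t$ atoms. In the *binary case*, $\mathcal X=\{0,1\}$ and each $\mathcal G_t$ contains all subsets. Put $\|Q-Q'\|_k=\max_{B\in\mathcal G_k}|Q(B)-Q'(B)|$.

The *$t$-context* at time $u$ is $([X_{u-t}]_t,\dots,[X_{u-1}]_t)$. The one at time $0$ generates the field $\mathcal F^{-t}$. We take $\hat P_{s,t}=\hat P_s(dx\mid\mathcal F^{-t})$ to be the empirical distribution of those $X_{-u}$, $1\le u\le s-t$, for which the $t$-contexts at times $-u$ and $0$ agree. It is undefined if there is no such $u$. The proofs apply equally if $u$ runs up to $s$.

A *chain* is a sequence $K=s_0<\dots<s_K$ for which all the estimates

$$\hat P_{s_i,t},\qquad K\le t\le s_{i-1},\quad 1\le i\le K, \tag{4}$$

are defined. Its *$k$-diameter* is the diameter of (4) in $\|\cdot\|_k$. Thus $N_k$ is the least endpoint of a chain with $K\ge k$ and $k$-diameter at most $1/k$, and $\hat P_k=\hat P_{s_K,s_{K-1}}$ for such a chain. The tie-breaking rule will not matter. Note that $N_k$ is nondecreasing in $k$.

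Let $\phi(t)=2^{2^{2^t}}$, with iterates $\phi^{(i)}$. In the lemmas, $t$ and $\kappa$ exceed a sufficiently large absolute constant.

For a given $t$, put $D=D(t)=2^{t^4}$. Let $V$ be the unit coordinate vector that indicates the value of $([X_{-t}]_t,\dots,[X_0]_t)$. By (3), it has at most $D$ coordinates. With $T$ the shift, put

$$U_n=\frac1n\sum_{u=1}^nV\circ T^{-u}.$$

Vector norms are written $|\cdot|_1$ and $|\cdot|_2$. We have $|U_n-U_{n'}|_1\le2(n-n')/n$ for $n'\le n$.

**LEMMA 1.** *Let $\mathcal H$ be a $\sigma$-field and $\pi=E(V\mid\mathcal H)$. Outside an event of probability at most $1/D$, the following holds for all $v\le t$ and $s>v$. If $|U_{s-v}-\pi|_1\le D^{-3}$, then $\hat P_{s,v}$ is defined and*

$$\|\hat P_{s,v}-P(X_0\in\cdot\mid\mathcal F^{-v}\vee\mathcal H)\|_t\le1/D.$$

PROOF. There are at most $D$ contexts, so the actual $t$-context has $\pi$-mass below $D^{-2}$ with probability at most $1/D$. Outside this event, every actual $v$-context with $v\le t$ has mass at least $D^{-2}$.

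Restrict $\pi$ and $U_{s-v}$ to that context and take the marginals $x$ and $y$ of the last symbol. The two distributions in the statement are the normalizations of $x$ and $y$. Since $|x|_1\ge D^{-2}$ and $|x-y|_1\le D^{-3}$, we have $y\ne0$. The total variation distance is at most $|x-y|_1/|x|_1\le1/D$. □

## 3. From empirical estimates to a martingale

No sample size makes empirical frequencies close to the true probabilities for every process. At a suitable bounded sample size, however, they are close to conditional probabilities given some additional information from the past.

**LEMMA 2.** *For every stationary law and every $t$, there are an integer $s$ with $t<s\le\phi(t)$ and an $\mathcal F^{-\phi(t)}$-measurable variable $\zeta$ with the following property. With probability at least $1-1/t$, every $\hat P_{s,v}$ with $v\le t$ is defined and*

$$\|\hat P_{s,v}-P(X_0\in\cdot\mid\mathcal F^{-v}\vee\sigma(\zeta))\|_t\le1/t.$$

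PROOF. Put $R=D^{24}$ and $f(n)=E|U_n|_2^2\in[0,1]$. By telescoping, some $s\in\{R,R^2,\dots,R^R\}$ satisfies $f(s)-f(Rs)\le1/R$. Note that $s+t\le\phi(t)$.

Let $\theta$ be uniform on $\{1,\dots,Rs\}$ and independent of the process, and let $U'=U_{Rs}\circ T^\theta$. By stationarity, $(V,U_s,U')$ has the same law as $(V\circ T^{-\theta},U_s\circ T^{-\theta},U_{Rs})$. Hence

$$E(V\mid U')=U'. \tag{5}$$

The average of $U_s\circ T^{-\theta}$ over $\theta$ is within $2/R$ of $U_{Rs}$ in $|\cdot|_1$. Expanding the square therefore gives

$$E|U_s-U'|_2^2\le f(s)-f(Rs)+4/R\le5/R.$$

Consequently $E|U_s-U'|_1\le(5D/R)^{1/2}\le D^{-11}$.

A uniformly translated cubic grid of side $D^{-6}$ separates two points $x,y$ with probability at most $D^6|x-y|_1$. We can therefore fix a translate such that the cubes $\zeta$ and $\zeta'$ containing $U_s$ and $U'$ satisfy $P\{\zeta\ne\zeta'\}\le D^{-5}$. The variable $\zeta$ is $\mathcal F^{-\phi(t)}$-measurable.

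By (5), $E[(V-U')1\{\zeta'=c\}]=0$ for every cube $c$. Thus

$$E|E(V-U_s\mid\zeta)|_1=\sum_c\big|E[(V-U_s)1\{\zeta=c\}]\big|_1\le D^{-11}+4D^{-5}.$$

Also $|E(U_s\mid\zeta)-U_s|_1\le D^{-5}$. So $\pi=E(V\mid\zeta)$ satisfies $E|\pi-U_s|_1\le6D^{-5}$.

With probability at least $1-6/D$ we have $|\pi-U_s|_1\le D^{-4}$, and then $|\pi-U_{s-v}|_1\le D^{-3}$ for all $v\le t$. Apply Lemma 1 and use $7/D\le1/t$. □

Fix $\kappa$ and define

$$K_1=\phi(\phi(\kappa)),\qquad K_{j+1}=\phi^{(K_j^3)}(K_j).$$

Then $K_{j+1}^4\le\operatorname{tow}(3K_j^3+K_j+1)\le\operatorname{tow}(K_j^4)$ and $w(K_1^4)\le\kappa-1$. It follows that

$$w(K_j)\le j+\kappa-2. \tag{6}$$

Let $\Delta_j$ be the least $\kappa$-diameter of a chain that starts at $K_j$ and ends no later than $K_{j+1}$. Set $\Delta_j=1$ if there is no such chain.

A *staged martingale* is a martingale of probability vectors whose terms are divided into consecutive finite deterministic blocks, called stages. We write $\beta_j$ for the total variation diameter of its $j$th stage.

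**LEMMA 3.** *For every stationary law there is a staged martingale of distributions on the atoms of $\mathcal G_\kappa$ such that*

$$P\{\Delta_j>\beta_j+2^{1-j}\kappa^{-2}\}\le2/K_j,\qquad j\ge1. \tag{7}$$

PROOF. Fix $j$. Put $K=K_j$, $\eta=2^{-j}\kappa^{-2}$ and $t_i=\phi^{(i)}(K)$. For $1\le i\le K^3$, apply Lemma 2 with $t=t_{i-1}$ to obtain $s_i\in(t_{i-1},t_i]$ and $\zeta_i$. Consider the families

$$\mathcal Q_i=\{\hat P_{s_i,v}:K\le v\le t_{i-1}\},$$

restricted to $\mathcal G_\kappa$. Call $i$ *narrow* if all members of $\mathcal Q_i$ are defined and its diameter is less than $\Delta_j-\eta$.

Partition the simplex into at most $(1+d_\kappa/\eta)^{d_\kappa}$ cells of diameter at most $\eta$. The *type* of a family is the set of cells that it meets. By (3) and the definition of $K_j$, there are at most $K$ types.

Suppose that $K^2$ indices are narrow. Then $K$ of them, say $i_1<\dots<i_K$, have the same type. The union of their families has diameter less than $\Delta_j$. This union contains all the estimates (4) of the sequence $K,s_{i_1},\dots,s_{i_K}$, because $s_{i_{r-1}}\le t_{i_r-1}$. That sequence is thus a chain of diameter less than $\Delta_j$, a contradiction.

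Hence fewer than $K^2$ of the $K^3$ indices are narrow. Some deterministic index $i$ is therefore narrow with probability at most $1/K$. For this $i$, let stage $j$ consist of the conditional laws of $[X_0]_\kappa$ given

$$\mathcal F^{-v}\vee\sigma(\zeta_i),\qquad K\le v\le t_{i-1}.$$

These fields increase with $v$, and all lie between $\mathcal F^{-K_j}$ and $\mathcal F^{-K_{j+1}}$. So the stages together form a martingale.

With probability at least $1-2/K$, the index $i$ is not narrow and the conclusion of Lemma 2 holds. Then $\Delta_j-\eta\le\operatorname{diam}\mathcal Q_i\le\beta_j+2/K\le\beta_j+\eta$. □

## 4. From a martingale to a stationary process

Let $A\subset\mathcal X$ be finite and let $\delta>0$. Call a martingale $(\mu_l)_{l\ge0}$ of distributions on $A$ *admissible* if its entries never exceed $1-\delta$ and it has the form $\mu_l=g_l(\xi^1,\dots,\xi^l)$, relative to the filtration of independent fair signs $\xi^l$.

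Choose lags $t_0<t_1<\cdots$ such that $t_0\ge|A|^8$, $t_{l+1}\ge\phi(t_l)$, and $\mathcal G_{t_0}$ separates the points of $A$. For $l\ge1$, let $n_l$ be the largest power of $2$ not exceeding $\sqrt{t_l}$. Put $n_0=1$.

Independently for each $l\ge1$, form $(\xi^l_u)_{u\in\mathbb Z}$ by repeating $n_l$ independent fair signs periodically. Put

$$\mu_{l,u}=g_l(\xi_u^1,\dots,\xi_u^l),\qquad\mu_{\infty,u}=\lim_l\mu_{l,u}.$$

Given all the signs, draw the $X_u$ independently with laws $\mu_{\infty,u}$. The resulting process is stationary. We identify $\mu_l$ with $\mu_{l,0}$. Distances in this section are in total variation on $A$.

**LEMMA 4.** *Suppose that $\mathcal G_t$ separates the points of $A$.*

(a) *The probability that the $t$-context at time $0$ occurs at some time $-u$ with $1\le u\le2^{\sqrt t}$ is at most $2^{\sqrt t}(1-\delta)^t$.*

(b) *If $t\le t_0$, then with probability at least $1-2/D(t)$, every $\hat P_{s,t}$ with $s\ge\phi(t)$ is defined and within $1/D(t)$ of $\mu_0$.*

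(c) *If $t=t_l$, then with probability at least $1-t^{-1/8}$, every $\hat P_{s,t}$ with $s\ge\phi(t)$ is defined and within $2t^{-1/8}$ of $\mu_l$.*

PROOF. For (a), fix $u$, condition on the signs and reveal the outcomes in order of time. Each of the $t$ equations $X_{-i}=X_{-u-i}$ prescribes a new outcome, so they all hold with probability at most $(1-\delta)^t$.

We treat (b) and (c) together, taking $l=0$ in (b). Let $\Xi$ denote the first $l$ sign sequences, which have common period $n_l$. Given $\Xi$, any $n_{l+1}$ consecutive outcomes are independent with laws $\mu_{l,u}$, because none of the remaining signs is reused in such a window.

Let $\mathcal H$ be generated by the shift orbit of $\Xi$, and put $\pi=E(V\mid\mathcal H)$. This vector is shift invariant. The integer $n=D^{12}$ is a multiple of $n_l$, so $E(U_n\mid\Xi)=\pi$. Since $n+t\le n_{l+1}$, terms of $U_n$ more than $t$ apart are conditionally independent. Therefore

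$$E|U_n-\pi|_1\le\big(D(2t+1)/n\big)^{1/2}\le D^{-5}.$$

The maximal ergodic inequality for $T^{-n}$, applied to $|U_n-\pi|_1$, gives

$$P\Big\{\sup_{q\ge1}|U_{qn}-\pi|_1>D^{-4}\Big\}\le1/D.$$

Outside this event, $|U_{n'}-\pi|_1\le3D^{-4}$ for all $n'\ge D^{16}$. By Lemma 1, with probability at least $1-2/D$, every $\hat P_{s,t}$ with $s\ge\phi(t)$ is defined and within $1/D$ of

$$\nu=P(X_0\in\cdot\mid\mathcal F^{-t}\vee\mathcal H)=E(\mu_l\mid\mathcal F^{-t}\vee\mathcal H).$$

If $l=0$, then $\nu=\mu_0$. This proves (b) and the case $l=0$ of (c).

For $l\ge1$, put $q=\lfloor\sqrt t\rfloor$. Given $\Xi$, the outcomes $X_{-n_l},X_{-2n_l},\dots,X_{-qn_l}$ are independent with common law $\mu_l$. Their empirical distribution is $\mathcal F^{-t}$-measurable and has mean squared Euclidean error at most $1/q$. Conditional expectation minimizes this error, so $E|\nu-\mu_l|_2^2\le1/q$.

The mean squared total variation distance between $\nu$ and $\mu_l$ is thus at most $|A|/(4q)\le t^{-3/8}/2$. The distance exceeds $t^{-1/8}$ with probability at most $t^{-1/8}/2$, and (c) follows. □

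We now place the stages a tower apart. Suppose that $\mathcal G_\kappa$ separates the points of $A$, and put

$$a_0=\kappa,\qquad a_i=\operatorname{tow}(\lfloor a_{i-1}/6\rfloor),\qquad m_i=\lfloor a_{i-1}/20\rfloor.$$

Induction gives $a_i\ge12W(i+2)$, so in particular $a_i\ge W(i)$.

Divide the martingale into stages of $m_1,m_2,\dots$ terms, and assign to stage $i$ the lags $a_i,\phi(a_i),\dots,\phi^{(m_i-1)}(a_i)$. Each such lag $t$ satisfies

$$a_i\le t<\phi(t)\le\operatorname{tow}(\lfloor a_{i-1}/3\rfloor)\le a_{i+1}. \tag{8}$$

Also $t_0=a_1\ge|A|^8$ by (3), so the construction applies.

**LEMMA 5.** *For $K\ge\kappa$, define $i$ by $a_{i-1}\le K<a_i$, and consider the statement*

$$\text{every chain starting at }K\text{ has diameter at least }\beta_i-4a_i^{-1/8}. \tag{9}$$

*Almost surely, (9) holds for all large $K$. For fixed $\delta$, the probability that it holds for all $K\ge\kappa$ tends to $1$ as $\kappa\to\infty$, uniformly over $A$ and over admissible martingales.*

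PROOF. Suppose that the recurrence in Lemma 4(a) occurs for no $t\ge K$, and that the conclusion of Lemma 4(c) holds at all lags of stage $i$.

In a chain starting at $K$, each $\hat P_{s_r,s_{r-1}}$ is defined. Hence $s_r>2^{\sqrt{s_{r-1}}}$, and so $s_{r+2}\ge2^{s_r}$. This gives

$$s_{K-1}\ge\operatorname{tow}(\lfloor K/3\rfloor). \tag{10}$$

By (8) and (10), each lag $t_l$ of stage $i$ satisfies $K\le t_l\le s_{K-1}$ and $s_K\ge\phi(t_l)$. Thus $\hat P_{s_K,t_l}$ is among the estimates (4), and it is within $2a_i^{-1/8}$ of $\mu_l$. This proves (9).

The exceptional probabilities sum to at most

$$\sum_{t\ge\kappa}2^{\sqrt t}(1-\delta)^t+\sum_lt_l^{-1/8}.$$

This is finite and tends to $0$ as $\kappa\to\infty$. The Borel–Cantelli lemma completes the proof. □

When we specify a martingale below, it stays constant except for the steps described. Its steps are made between terms of the same stage.

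## 5. The length of the search

We first record what the two constructions give for $\kappa=k$, with $k$ large.

For an arbitrary stationary law, let $J$ be the number of stages in Lemma 3 with $\beta_j>\varepsilon$, where $\varepsilon=1/k-1/k^2$. Let $Z$ be the number of events in (7) that occur. At most $J+Z$ indices have $\Delta_j>1/k$, so $N_k\le K_{J+Z+2}$. By (6),

$$w(N_k)\le J+Z+k,\qquad EZ\le1. \tag{11}$$

In the other direction, suppose that the first $I$ stages of an admissible martingale have diameter at least $1/k+1/k^2$, where $I$ may be random. If (9) holds for all $K\ge k$, then no chain of diameter at most $1/k$ starts in $[k,a_I)$. Hence, for fixed $\delta$,

$$P\{w(N_k)\ge I\}\to1\qquad\text{as }k\to\infty. \tag{12}$$

The suprema in the next two theorems are over stationary laws. By ergodic decomposition, they are unchanged if only ergodic laws are allowed.

**THEOREM 1A.** *Assume (3). For all sufficiently large $k$ with $d_k\ge2$,*

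$$\frac1{200}\,k^2\ln d_k\le\sup_PE\,w(N_k)\le3k^2\ln d_k.$$

PROOF. Let $(\mu_r)$ be the martingale of Lemma 3. Let $r_0$ be its first index, and let $r_{i+1}$ be the first index after $r_i$ at which its distance from $\mu_{r_i}$ is at least $\varepsilon/2$. At an infinite index we use the limit of the martingale. Every stage of diameter greater than $\varepsilon$ contains some $r_i$ with $i\ge1$.

Write $H$ for entropy. By optional stopping, the expected Kullback–Leibler divergence of $\mu_{r_{i+1}}$ from $\mu_{r_i}$ equals $EH(\mu_{r_i})-EH(\mu_{r_{i+1}})$. These differences sum to at most $\ln d_k$. By Pinsker's inequality, the divergence is at least $\varepsilon^2/2$ when $r_{i+1}<\infty$. Hence $EJ\le2\varepsilon^{-2}\ln d_k$, and (11) gives the upper bound.

For the lower bound, put $b=\lfloor\log_2d_k\rfloor$ and $m=\lceil k/8\rceil$. Identify $\{0,1\}^b$ with a set $A$ of points in distinct atoms of $\mathcal G_k$. The martingale will be a product of $b$ Bernoulli laws, all initially with parameter $1/2$.

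Move the first parameter by one fair step of size $2/k$ per stage until it is $2m/k$ away from $1/2$. Then do the same with the second parameter, and so on. This martingale is admissible with $\delta=1/8$, and every step has total variation size $2/k$.

The number $I$ of steps is a sum of $b$ exit times of simple random walk from $(-m,m)$. Each has mean $m^2$ and second moment at most $2m^4$. So $EI=bm^2$ and $EI^2\le2(EI)^2$. By (12) and the Cauchy–Schwarz inequality, for large $k$,

$$E\,w(N_k)\ge bm^2/2\ge k^2(\ln d_k)/200.\qquad\square$$

For example, dyadic quantization of an interval gives the order $k^3$. In the binary case we can identify the constant and the limiting tail.

**THEOREM 1B.** *Let $\tau$ be the exit time from $(0,1)$ of standard Brownian motion started at $1/2$. In the binary case, for every $x>0$,*

$$\lim_{k\to\infty}\sup_PP\{w(N_k)>xk^2\}=P\{2\tau>x\},$$

*and $k^{-2}\sup_PE\,w(N_k)\to1/2$.*

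PROOF. Identify a distribution with its mass at $1$. We use two classical facts.

First, a square integrable martingale with deterministic initial value has the law of Brownian motion sampled at increasing integrable stopping times [Hall and Heyde (1980), Theorem A.1]. If the martingale lies in $[0,1]$, optional stopping shows that these times do not exceed the exit time from $(0,1)$.

Second, the time until the range of Brownian motion reaches $\varepsilon$ has mean $\varepsilon^2/2$ [Imhof (1985)].

Precede the martingale of Lemma 3 by its mean $p$, and embed it in Brownian motion started at $p$. The exit time $\tau_p$ is stochastically at most $\tau$, because a path from $1/2$ must visit $\{p,1-p\}$ by the time it exits.

Let $\rho_0=0$, and let $\rho_{i+1}$ be the first time at which the range since $\rho_i$ reaches $\varepsilon$. The variables $(\rho_{i+1}-\rho_i)/\varepsilon^2$ are independent with a fixed law of mean $1/2$. If $J\ge i$, then $\rho_i\le\tau_p$. So for every $y>0$,

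$$P\{J\ge i\}\le P\{\rho_i\le y\}+P\{\tau>y\}. \tag{13}$$

Take $i\sim xk^2$ and $y<x/2$. The first term tends to $0$ by the law of large numbers. Since $\tau$ has a continuous law, (11) gives the upper bound for the tail.

With $y=i\varepsilon^2/4$, the right side of (13) is at most $e^{-ci}+P\{\tau>i\varepsilon^2/4\}$ for an absolute constant $c>0$. Thus $J/k^2$ is uniformly integrable over $k$ and $P$. It follows that

$$\limsup_k k^{-2}\sup_PE\,w(N_k)\le2E\tau=1/2.$$

For the lower bounds, fix an integer $q\ge1$ and $0<\delta<1/4$. Run a simple random walk from $1/2$ with step $h=(1/k+1/k^2)/q$, and stop it permanently when it leaves $(2\delta,1-2\delta)$. In each stage let it run until its range within that stage reaches $qh$, or until the stage is used up. For large $k$ this is an admissible martingale.

For the unstopped walk, the numbers of steps needed in successive stages are independent and identically distributed, with mean $1+2+\dots+q=q(q+1)/2$. Since $\sum_i1/m_i\to0$, Markov's inequality shows that, with probability tending to $1$, no stage is too short.

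Let $S$ be the number of steps until the walk leaves $(2\delta,1-2\delta)$. By the invariance principle, $h^2S$ converges in law to the corresponding Brownian exit time $\tau^{(\delta)}$. By the strong law, the number $I$ of initial stages that attain range $qh$ satisfies

$$I/k^2\Rightarrow\frac{2q}{q+1}\,\tau^{(\delta)}.$$

Apply (12), and Fatou's lemma for the mean. Letting $q\to\infty$ and $\delta\to0$ gives both lower bounds. □

These extremal processes depend on $k$. A single process must divide a finite amount of variance among all accuracies, which leads to an integral test.

**THEOREM 2.** *For every stationary binary process,*

$$\sum_kk^{-3}w(N_k)<\infty\qquad\text{almost surely.} \tag{14}$$

*Conversely, if $\gamma_k\ge0$ is nondecreasing and $\sum\gamma_k/k^3<\infty$, then some stationary ergodic binary process satisfies $w(N_k)\ge\gamma_k$ for all large $k$, almost surely.*

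PROOF. Apply Lemma 3 with a fixed $\kappa$. Doob's inequality and the orthogonality of martingale increments give $\sum E\beta_j^2<\infty$. By (7) and the Borel–Cantelli lemma, $\sum\Delta_j^2<\infty$ almost surely.

Let $J_k$ count the indices $j$ with $\Delta_j>1/k$. For $k\ge2$, some $j\in[k,k+J_k]$ has $\Delta_j\le1/k$, and $K_j\ge k$ for this $j$. Hence $w(N_k)\le J_k+k+\kappa$ by (6). Now (14) follows from

$$\sum_kk^{-3}J_k=\sum_j\sum_{k>1/\Delta_j}k^{-3}\le2\sum_j\Delta_j^2.$$

For the converse, we may replace $\gamma_k$ by $\lceil\gamma_k\rceil+k$. Put $\ell(i)=\min\{k:\gamma_k\ge i\}\le i$ and $b_i=2/\ell(i)$. Then

$$\sum_ib_i^2=4\sum_k\gamma_k\big(k^{-2}-(k+1)^{-2}\big)<\infty.$$

We construct a martingale in $(1/4,3/4)$ that almost surely makes a fair step $\pm b_i$ in every sufficiently late stage $i$. Put $\sigma_i^2=\sum_{j\ge i}b_j^2$ and start at $1/2$. When the martingale is at distance $x$ from $\{1/4,3/4\}$, wait for a stage $i$ with $4\sigma_i\le x$. Then begin an attempt, making the prescribed step in each stage until the displacement in this attempt reaches $x/2$. If that happens, wait and begin again.

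Each step of an attempt has size at most $x/4$, so the martingale stays inside the interval. By Kolmogorov's inequality, each attempt lasts forever with conditional probability at least $3/4$. Almost surely one of them does.

Apply Lemma 5 with $\kappa$ fixed and $\delta=1/4$. For large $k$, every $K\in[k,a_{\gamma_k})$ corresponds to a late stage $i\le\gamma_k$. For this stage $\ell(i)\le\min(i,k)$, so

$$\beta_i-4a_i^{-1/8}\ge1/k+1/i-4a_i^{-1/8}>1/k.$$

Thus $N_k>a_{\gamma_k}\ge W(\gamma_k)$ for all large $k$, almost surely. Almost every ergodic component of the process has the same property. □

Since $N_k$ is nondecreasing, (14) implies $w(N_k)=o(k^2)$ almost surely. An eventual lower bound $k^2/(\log k)^2$ can occur, whereas $k^2/\log k$ cannot.

## 6. The error during the search

With $n$ observations available, the scheme reports $\hat P_{k(n)}$, where $k(n)=\max\{k:N_k\le n\}$. A small amount of variance at remote lags can keep this estimate out of date long after the next outcome has become easy to predict.

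**THEOREM 3.** *Let $0<\eta<1/2$ and $c=\eta^3/512$. For every sufficiently large $k$, there is a stationary ergodic binary process for which the following hold together with probability at least $1-\eta$.*

(i) *$P\{X_0=1\mid X^-\}$ is within $\eta$ of $0$ or of $1$.*

(ii) *With $t=\operatorname{tow}(5k+3)$, the relative frequency $\hat P_{n,t}(1)$ is within $\eta$ of $P\{X_0=1\mid X^-\}$ for all $n\ge\operatorname{tow}(6k)$.*

(iii) *$\hat P_{k(n)}(1)$ is within $\eta$ of $1/2$ whenever $\operatorname{tow}(6k)\le n\le W(\lceil ck^2\rceil)$.*

PROOF. Use the construction of Section 4 with $\kappa=30k$, so that $t_0=\operatorname{tow}(5k)$ and $t_1=\operatorname{tow}(5k+3)$. Let $\mu_0=1/2$, and let $\mu_1$ equal $\eta/2$ or $1-\eta/2$ with equal probabilities.

In each of the stages $2,\dots,I$, where $I=\lceil ck^2\rceil$, make one fair step of size $2/k$. Stop early if the distance from $\mu_1$ reaches $\eta/8$. This martingale is admissible with $\delta=\eta/4$. By Kolmogorov's inequality, the distance reaches $\eta/8$ with probability at most $256c/\eta^2=\eta/2$.

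For large $k$, the following therefore hold together with probability at least $1-\eta$:

- The distance from $\mu_1$ stays below $\eta/8$.
- Statement (9) holds for all $K\ge\kappa$.
- The recurrence in Lemma 4(a) occurs for no $t\ge k$.
- The conclusion of Lemma 4(b) holds for $k\le t\le t_0$, and that of Lemma 4(c) holds for $l=1$.

The martingale is constant from a deterministic index onward, so $u\mapsto\mu_{\infty,u}$ is periodic. Averaging past outcomes along multiples of the period recovers $\mu_{\infty,0}$, which therefore equals $P\{X_0=1\mid X^-\}$. This gives (i) and (ii).

By Lemma 4(b), the sequence $k,\phi(k),\dots,\phi^{(k)}(k)$ is a chain of diameter at most $2/D(k)$. Hence $N_k\le\operatorname{tow}(4k)$.

For $n$ as in (iii) we thus have $k(n)\ge k$. The chain in use has diameter at most $1/k$ and starts at some $K$ with $k\le K<n\le a_I$. The first $I$ stages have diameter at least $2/k$, so (9) forces $K<\kappa\le t_0$.

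By (10), $s_K\ge\phi(K)$. So the member $\hat P_{s_K,K}$ of this chain is within $1/D(K)$ of $1/2$, and the reported estimate is within $2/k$ of $1/2$. This proves (iii).

Finally, condition on the shift orbit of the periodic sequence $(\mu_{\infty,u})$. Each conditional process consists of independent tosses with periodic biases and a uniformly random phase. It is stationary and ergodic, and its conditional probability given the past is still $\mu_{\infty,0}$. For at least one orbit, (i)–(iii) hold with probability at least $1-\eta$. □

Periodicity is not needed for the worst cases in Theorems 1A and 1B. The event $\{N_k>n\}$ depends on finitely many quantized outcomes, and mixing Markov chains of finite order are weakly dense among the stationary laws on a finite alphabet. The suprema in those theorems are therefore unchanged when restricted to such chains, with no bound on the order.
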